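# A Dimension-Free Path-Following Algorithm and Lower Complexity Bounds for Lipschitz $P_*$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li [*Comput. Optim. Appl.*, 34 (2006), pp. 183–214] showed that a smooth nonlinear $P_*$ complementarity problem can be solved by following a regularized path whenever it has a solution. We study how much work such problems require. Let the mapping be $L$-Lipschitz and $P_*(\kappa)$, let a solution lie within distance $R$ of the starting point, and put $K=\sqrt{1+\kappa}$. Given $\kappa$ and $L$, a recursive path-following algorithm reaches residual $\varepsilon\le LR$ with at most $6(16KLR/\varepsilon)^{1.65K}$ function evaluations, in any dimension. It needs no derivatives, strict feasibility or scaled Lipschitz condition. In contrast with the monotone and the linear cases, no bound polynomial in the dimension $n$ and in $\log(LR/\varepsilon)$ is possible. For every $\kappa\in(0,1]$, every randomized algorithm with local access to the mapping needs $\Omega(2^n)$ queries on some $C^\infty$ problem with $\log(LR/\varepsilon)=O(n\log(2n/\kappa))$. The underlying construction also reduces the $P$-matrix linear complementarity problem to piecewise affine $P_*(\kappa)$ problems with arbitrarily small $\kappa>0$. Finally, for methods confined to Krylov subspaces on affine problems, the exponent of $1/\varepsilon$ must grow at least like $\kappa^{1/7}$.

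**Key words.** Nonlinear complementarity problems, $P_*$-mappings, Tikhonov regularization, path-following algorithms, oracle complexity.

## 1. Introduction

Given $f:R^n_+\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0 .$$

The mapping $f$ is called $P_*(\kappa)$, where $\kappa\ge0$, if

$$\Delta x^T\Delta f+\kappa\sum_{i=1}^n(\Delta x_i\,\Delta f_i)_+\ge0 \tag{1}$$

for all $x,x'$ in its domain, with $\Delta x=x'-x$ and $\Delta f=f(x')-f(x)$. This is the normalization of [22]; in [12] the constant is written $4\kappa$. The case $\kappa=0$ is monotonicity. We call $x\ge0$ an *$\varepsilon$-solution* if $\|\min\{x,f(x)\}\|\le\varepsilon$. Throughout, $L>0$ is a Lipschitz constant of $f$, and $R$ bounds the distance from a starting point $\bar x\ge0$ to some solution.

Two subclasses are known to be tractable. Linear $P_*(\kappa)$ problems are solved by interior-point methods in time polynomial in $\kappa$ and the input length (Kojima et al. [12]; see [6, 14] for recent improvements). For Lipschitz monotone problems, cutting-plane methods need a number of evaluations polynomial in $n$ and in the logarithms of $L$, $R$ and $1/\varepsilon$ (see, e.g., [15]). For monotone equations, the optimal dimension-free count is of order $LR/\varepsilon$ (see [20]).

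Much less is known when $f$ is both nonlinear and nonmonotone. The polynomial bounds of Jansen et al. [11] and Peng et al. [16] rest on additional conditions of scaled Lipschitz type. Regularization methods [9, 18] avoid such conditions, and Zhao and Li [21, 22] used regularization to dispense with strict feasibility as well. These results give global convergence and, under further hypotheses, fast local convergence, but no global bound on the work. First-order methods for nonmonotone problems [5, 8] tolerate a violation of monotonicity by a small multiple of $\|\Delta f\|^2$. Under (1) the violation can be of order $\|\Delta x\|\|\Delta f\|$, which is far larger when $\|\Delta f\|\ll\|\Delta x\|$.

This leaves two questions. Does the mere existence of a solution, as assumed in [22], suffice for a polynomial bound in $1/\varepsilon$? And can the extra conditions in [11, 16] be dropped while keeping a polynomial bound in $n$ and $\log(1/\varepsilon)$? For Lipschitz mappings and fixed $\kappa>0$, we answer yes to the first question and no to the second.

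- Given $\kappa$ and $L$, the Tikhonov path can be followed to an $\varepsilon$-solution, $\varepsilon\le LR$, with at most $6(16\sqrt{1+\kappa}\,LR/\varepsilon)^{1.65\sqrt{1+\kappa}}$ evaluations of $f$. With other parameters the exponent tends to the monotone value $1$ as $\kappa\to0$ (Corollary 3.1). We know of no earlier bound for this class that is polynomial in $n$ and $1/\varepsilon$, for any $\kappa>0$.
- For every $\kappa\in(0,1]$, exponentially many queries in $n$ are necessary when $L,R,1/\varepsilon$ are allowed to be as large as $(2n/\kappa)^{O(n)}$. This holds for randomized algorithms that receive all derivatives (Theorem 5.1). For explicitly given piecewise affine mappings, the problem is at least as hard as the $P$-matrix linear complementarity problem (Corollary 4.1).
- For large $\kappa$, a method whose iterates on affine problems stay in the Krylov subspace cannot have an exponent below a constant multiple of $\kappa^{1/7}$ (Theorem 6.1).

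Section 2 states the algorithm and Section 3 bounds its cost. Section 4 gives a linear change of variables that turns a large class of equations into $P_*(\kappa)$ problems with small $\kappa$. Sections 5 and 6 prove the two lower bounds, and Section 7 lists the remaining gaps.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm or its operator norm, $e$ is the vector of ones, $I$ is the identity matrix, and $X=\mathrm{diag}(x)$. We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. These operations and $\min$ act componentwise. The letter $\Delta$ denotes the difference of a quantity at two points, and $C$ denotes absolute constants.

## 2. A recursive path-following algorithm

In Sections 2 and 3, $f$ is $L$-Lipschitz and $P_*(\kappa)$ on $R^n_+$, and $K=\sqrt{1+\kappa}$. Let

$$\mathcal Z=\{z=(x,y):\ x\ge0,\ y\ge0,\ x^Ty=0\},\qquad u(z)=f(x)-y,\qquad F_\mu(z)=u(z)+\mu x .$$

Solutions of the NCP correspond to zeros of $u$ in $\mathcal Z$. Since $\min\{x,y\}=0$, the vector $x$ is an $\varepsilon$-solution whenever $\|u(z)\|\le\varepsilon$. The Tikhonov path centered at $\bar x$ is defined by $F_\mu(z)=\mu\bar x$ for $\mu>0$.

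The algorithm uses (1) only through the next estimate. Bounds of this kind are familiar for matrices [12], and Ma, Végh and Vladu [14] characterize $P_*(\kappa)$-matrices by a related operator norm.

**Lemma 2.1.** *For any two points of $\mathcal Z$ and any $\mu>0$,*

$$\|\mu\Delta x-\Delta u\|\le K\|\Delta F_\mu\|,\qquad \max\{\mu\|\Delta x\|,\|\Delta u\|\}\le K\|\Delta F_\mu\| .$$

*Proof.* Complementarity gives $\Delta x_i\Delta y_i\le0$, so $\Delta x_i\Delta u_i\ge\Delta x_i\Delta f_i$. Hence (1) holds with $\Delta u$ in place of $\Delta f$. Put $a=\mu\Delta x$ and $b=\Delta u$, so that $\Delta F_\mu=a+b$. Since $(a_i+b_i)^2\ge4(a_ib_i)_+$,

$$K^2\|a+b\|^2-\|a-b\|^2=\kappa\|a+b\|^2+4a^Tb\ge4\Big(\kappa\sum_i(a_ib_i)_++a^Tb\Big)\ge0 .$$

The second claim follows by writing $2a$ and $2b$ as $(a+b)\pm(a-b)$. $\square$

For monotone $f$, resolvents are nonexpansive and the proximal point method converges. Lemma 2.1 allows expansion by the factor $K$. Expansion is harmless, however, if the equation with parameter $\mu$ is used only to solve the equation with a slightly smaller parameter. We therefore stack many such equations and let each level call the preceding one a fixed number of times.

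Exact continuation of resolvents is a classical device in existence proofs. Successive regularizations also appear in [1] for convex minimization and in [4] for fixed points of mildly expansive maps. Here the essential point is that a fixed relative accuracy suffices at every level.

**Strategy 2.1.** Choose an integer $m\ge2$ and $\sigma\in(0,1)$ such that $\eta:=\sigma^m$ satisfies $4\eta\le1-\sigma$. Set

$$\tau=\frac{\sigma-\eta}{(1+\eta)K},\qquad \lambda=\frac{1-\tau}{1+\tau},\qquad \mu_j=\frac{L}{\eta}\lambda^j,\qquad \gamma=\frac{\ln m}{\ln(1/\lambda)} .$$

The standard choice is $m=3$, $\sigma=1/2$. It gives $\eta=1/8$ and $\tau=1/(3K)$.

**Procedure $\mathcal C_j(z,q)$**, for $z=(x,y)\in\mathcal Z$ and $q\in R^n$.

- If $j=0$, return $x^+=(q-f(x))_+/\mu_0$ and $y^+=(f(x)-q)_+$, and evaluate $f(x^+)$.
- If $j\ge1$, perform the following update $m$ times and return $z$:
$$r:=F_{\mu_j}(z)-q,\qquad z:=\mathcal C_{j-1}\big(z,\ F_{\mu_{j-1}}(z)-(1+\tau)r\big).$$

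The value $f(x)$ is stored with $z$. Thus $\mathcal C_j$ uses $m^j$ evaluations and $O(nm^j)$ arithmetic operations.

**Algorithm 2.1.** Let $\bar x\ge0$ and $\varepsilon>0$ be given.

*Step 1.* Evaluate $f(\bar x)$. Set $z^0=\mathcal C_0((\bar x,0),\mu_0\bar x)$ and $j=0$.

*Step 2.* If $\|u(z^j)\|\le\varepsilon$, stop.

*Step 3.* Set $z^{j+1}=\mathcal C_{j+1}(z^j,\mu_{j+1}\bar x)$ and $j:=j+1$. Return to Step 2.

**Proposition 2.1.** *For all $j\ge0$, $z\in\mathcal Z$ and $q\in R^n$, the point $z^+=\mathcal C_j(z,q)$ lies in $\mathcal Z$ and satisfies*

$$\|F_{\mu_j}(z^+)-q\|\le\eta\,\|F_{\mu_j}(z)-q\| .$$

*Proof.* Let $j=0$ and $r=F_{\mu_0}(z)-q$. Clearly $z^+\in\mathcal Z$ and $\mu_0x^+-y^+=q-f(x)$. Hence $\mu_0\Delta x-\Delta y=-r$. As $\Delta x^T\Delta y\le0$, we get $\mu_0\|\Delta x\|\le\|r\|$. Also

$$F_{\mu_0}(z^+)-q=f(x^+)-f(x), \tag{2}$$

and this has norm at most $(L/\mu_0)\|r\|=\eta\|r\|$.

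Now assume the claim for $j-1$ and consider one update at level $j$. Put $d=\mu_{j-1}\Delta x+\Delta u$ and $s=\mu_{j-1}\Delta x-\Delta u$. By the induction hypothesis,

$$d=-(1+\tau)r+v,\qquad \|v\|\le\eta(1+\tau)\|r\| .$$

Lemma 2.1 gives $\|s\|\le K\|d\|\le K(1+\eta)(1+\tau)\|r\|$. The new residual is

$$r+\lambda\mu_{j-1}\Delta x+\Delta u=r+\frac{d-\tau s}{1+\tau}=\frac{v-\tau s}{1+\tau}.$$

Its norm is at most $(\eta+\tau K(1+\eta))\|r\|=\sigma\|r\|$. The $m$ updates therefore reduce the residual by the factor $\sigma^m=\eta$. $\square$

**Remark 2.1.** Let $c>0$ be a vector and replace $\mathcal Z$ by $\{(x,y)>0:Xy=c\}$. This set also satisfies $\Delta x_i\Delta y_i\le0$. Let $\mathcal C_0$ solve $\mu_0x^+-y^+=q-f(x)$, $X^+y^+=c$, which amounts to $n$ scalar quadratic equations. Lemma 2.1 and Proposition 2.1 hold unchanged. Enlarging $L$ makes any prescribed $\mu>0$ equal to some $\mu_j$. Hence repeated calls of $\mathcal C_j$ compute any given point of the regularized central path of [21, 22], at a global linear rate and without derivatives.

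## 3. Global convergence and complexity

**Theorem 3.1.** *Let $f$ be $L$-Lipschitz and $P_*(\kappa)$ on $R^n_+$, and let $x^*$ be a solution with $\|x^*-\bar x\|\le R$. The iterates of Algorithm 2.1 satisfy*

$$\|u(z^j)\|\le2K\mu_jR,\qquad \|x^j-x^*\|\le2KR . \tag{3}$$

*For $\varepsilon\le LR$, the algorithm stops at an $\varepsilon$-solution after at most*

$$2m\Big(\frac{2KLR}{\eta\,\varepsilon}\Big)^{\gamma}$$

*evaluations of $f$.*

*Proof.* Put $r^j=F_{\mu_j}(z^j)-\mu_j\bar x$. We show by induction that $\|r^j\|\le\mu_jR$, and we derive (3) along the way.

We have $x^0=(\bar x-f(\bar x)/\mu_0)_+$ and $x^*=(x^*-f(x^*)/\mu_0)_+$. Thus $\|x^0-x^*\|\le(1+\eta)R$ and $\|x^0-\bar x\|\le3R$. By (2), $\|r^0\|\le3LR=3\eta\mu_0R\le\mu_0R$.

Suppose that $\|r^j\|\le\mu_jR$, and let $z^*=(x^*,f(x^*))$. Then $u(z^*)=0$, and

$$\|F_{\mu_j}(z^j)-F_{\mu_j}(z^*)\|=\|r^j+\mu_j(\bar x-x^*)\|\le2\mu_jR .$$

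Lemma 2.1 now yields (3). Furthermore,

$$\|F_{\mu_{j+1}}(z^j)-\mu_{j+1}\bar x\|=\|\lambda r^j+(1-\lambda)u(z^j)\|\le\mu_{j+1}R\Big(1+\frac{4K\tau}{1-\tau}\Big).$$

Strategy 2.1 gives $K\tau\le\sigma-\eta$ and $1-\tau\ge1-\sigma\ge4\eta$. So the last factor is at most $\sigma/\eta$, and Proposition 2.1 shows that $\|r^{j+1}\|\le\mu_{j+1}R$.

Let $j$ be the first index with $2K\mu_jR\le\varepsilon$. Then $j\ge1$, and

$$m^{j-1}=\lambda^{-(j-1)\gamma}<\Big(\frac{2KLR}{\eta\varepsilon}\Big)^\gamma .$$

Computing $z^0,\dots,z^j$ takes $1+\sum_{i=0}^jm^i\le2m^j$ evaluations. $\square$

The algorithm does not need to know $R$. By (3), if Step 2 is omitted, the iterates are bounded and all their accumulation points are solutions.

**Corollary 3.1.** *Assume the hypotheses of Theorem 3.1, with $\varepsilon\le LR$.*

*(i) The standard choice of parameters needs at most $6(16KLR/\varepsilon)^{1.65K}$ evaluations.*

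*(ii) For each $\delta>0$ there are $\kappa_\delta,C_\delta>0$ such that $C_\delta(LR/\varepsilon)^{1+\delta}$ evaluations suffice whenever $\kappa\le\kappa_\delta$.*

*Proof.* For (i), $\ln(1/\lambda)\ge2\tau=2/(3K)$, so $\gamma\le\frac32K\ln3<1.65K$.

For (ii), take $\sigma=m^{-1/m}$ and run the algorithm with the constant $\kappa_\delta=1/m$. Then $\eta=1/m$ and $1-\sigma\sim(\ln m)/m$, so this choice is admissible for large $m$. Moreover $1-\tau=O((\ln m)/m)$. Hence $\ln(1/\lambda)\ge\ln m-\ln\ln m-O(1)$, and $\gamma\le1+\delta$ when $m$ is large enough. $\square$

## 4. Reduction to an arbitrarily small constant $\kappa$

Monotonicity is preserved by every congruence $g\mapsto Q^Tg(Q\,\cdot)$, but the $P_*$ property is not. We exploit this to convert equations that are far from monotone into $P_*(\kappa)$ problems with small $\kappa$.

**Definition 4.1.** A mapping $w=g(\xi)$ from $R^n$ to $R^n$ is *graded with constant $A\ge1$* if, for any two points and each index $j$, there are numbers $\alpha_j,\beta_j$ with

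$$(\Delta\xi_j-\alpha_j)(\Delta w_j-\beta_j)\ge0,\qquad |\alpha_j|\le\sum_{k<j}A^{j-k}|\Delta\xi_k|,\qquad |\beta_j|\le\sum_{l>j}A^{l-j}|\Delta w_l| .$$

Expanding the product shows that a graded mapping satisfies

$$\Delta\xi_j\Delta w_j\ge-\sum_{k<l}A^{l-k}|\Delta\xi_k\,\Delta w_l|\qquad(j=1,\dots,n). \tag{4}$$

We need a matrix that makes all the cross terms in (4) visible in componentwise products. Let $W$ be the $n\times n$ matrix that maps $(p(1),\dots,p(n))$ to $(p(n+1),\dots,p(2n))$ for every polynomial $p$ of degree less than $n$. By Lagrange's formula, the entries of $W$ and $W^{-1}$ are rational, computable in polynomial time, and bounded by $(2n)^{n-1}$. Thus $\|W\|,\|W^{-1}\|\le(2n)^n$.

**Lemma 4.1.** *If $x=W\xi$ and $w=W^Tu$, then for $1\le k<l\le n$,*

$$|\xi_kw_l|\le(60n^4)^{l-k}\Big(\sum_i|x_iu_i|+\sum_i|\xi_iw_i|\Big).$$

*Proof.* Let $\mathcal V=\{(p(1),\dots,p(2n)):\deg p<n\}$. Then $a=(\xi,x)\in\mathcal V$ and $b=(w,-u)\in\mathcal V^\perp$. We must prove

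$$|a_kb_l|\le(60n^4)^{l-k}\sum_{i=1}^{2n}|a_ib_i| . \tag{5}$$

Every vector in a subspace is a sum of support-minimal vectors of that subspace whose signs agree with its own (Rockafellar [17]). Both sides of (5) are additive under such decompositions. So we may assume that $a$ and $b$ are support-minimal and that $a_kb_l\ne0$.

Up to scalar factors, we then have

$$a_i=p(i),\quad p(t)=\prod_{z\in Z}(t-z),\qquad\quad b_i=\frac1{\pi'(i)}\ \ (i\in S),\quad \pi(t)=\prod_{i\in S}(t-i),$$

and $b_i=0$ outside $S$. Here $Z,S\subset\{1,\dots,2n\}$, $|Z|=n-1$, $|S|=n+1$, $k\notin Z$ and $l\in S$.

Put $t=k+\frac12$. The partial fraction expansion $p(t)/\pi(t)=\sum_{i\in S}a_ib_i/(t-i)$ gives

$$|p(t)|\le2|\pi(t)|\sum_i|a_ib_i| .$$

Only the roots $z>k$ contribute factors larger than one to $|p(k)/p(t)|$, so

$$\Big|\frac{p(k)}{p(t)}\Big|\le\prod_{s=1}^{2n}\frac{s}{s-1/2}\le2\prod_{s=2}^{2n}\frac s{s-1}=4n .$$

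Since $\sum_{i\in S\setminus\{l\}}1/|l-i|\le2(1+\ln n)$, we also have

$$|\pi(t)b_l|=|t-l|\prod_{i\in S\setminus\{l\}}\frac{|t-i|}{|l-i|}\le n\prod_{i\in S\setminus\{l\}}\Big(1+\frac{l-k}{|l-i|}\Big)\le n\,(7.5\,n^2)^{l-k}.$$

Multiplying the three estimates gives (5), because $8n^2(7.5n^2)^{l-k}\le(60n^4)^{l-k}$. $\square$

**Theorem 4.1.** *Let $0<\kappa\le1$ and $B\ge1$. Suppose that $g$ is graded with constant $A$, is $B$-Lipschitz, has a zero, and satisfies $\|\xi\|\le B(1+\|g(\xi)\|)$ for all $\xi$. Put*

$$\Theta=\lceil240An^7/\kappa\rceil,\qquad Q=\mathrm{diag}(\Theta,\Theta^2,\dots,\Theta^n)\,W^{-1},\qquad G=B(2n\Theta)^{2n},$$

$$\bar x=(G+2)e,\qquad f(x)=Q^Tg(Q(x-\bar x)).$$

*(i) The mapping $f$ is $P_*(\kappa)$ and $G$-Lipschitz on $R^n$. Each zero $x^*$ of $f$ satisfies $\|x^*-\bar x\|\le G$ and $x^*\ge2e$, and hence solves the NCP.*

*(ii) If $0<\delta\le1$ and $x$ is an $\varepsilon$-solution with $\varepsilon=\delta/(10nG^2)$, then $\|g(Q(x-\bar x))\|\le\delta$.*

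*Proof.* We first verify (1). In this step $x,u,\xi,w$ denote the differences, at two points, of the argument and the value of $f$ and of $g$. Thus $\xi=Qx$, $u=Q^Tw$ and $x^Tu=\xi^Tw$. Put

$$S_1=\sum_i|x_iu_i|,\qquad S_2=\sum_i|\xi_iw_i|,\qquad N=\sum_i(\xi_iw_i)_- .$$

Then $S_2=x^Tu+2N\le S_1+2N$.

The vectors $\tilde\xi_i=\Theta^{-i}\xi_i$ and $\tilde w_i=\Theta^iw_i$ satisfy $x=W\tilde\xi$ and $\tilde w=W^Tu$. Lemma 4.1 therefore gives, for $k<l$,

$$A^{l-k}|\xi_kw_l|\le\Big(\frac{60An^4}{\Theta}\Big)^{l-k}(S_1+S_2)\le\frac{\kappa}{4n^3}(S_1+S_2).$$

There are at most $n^2/2$ pairs $k<l$. Summing (4) over $j$ yields

$$N\le\frac\kappa8(S_1+S_2)\le\frac\kappa4(S_1+N).$$

So $N\le\kappa S_1/3$ and $x^Tu\ge-\kappa S_1/3$. Equivalently,

$$\sum_i(x_iu_i)_-\le\frac{3+\kappa}{3-\kappa}\sum_i(x_iu_i)_+ .$$

The fraction is at most $1+\kappa$, which proves (1).

Next, $\|Q\|,\|Q^{-1}\|\le(2n\Theta)^n$. Hence $f$ is $G$-Lipschitz and $\|x-\bar x\|\le G(1+\|f(x)\|)$ for all $x$. This completes the proof of (i).

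For (ii), let $x^*$ be a zero of $f$ and let $J=\{i:f_i(x)>\varepsilon\}$. For $i\in J$ we have $x_i\le\varepsilon\le1$, so $(x_i-x_i^*)f_i(x)\le-f_i(x)$. For $i\notin J$ we have $|f_i(x)|\le\varepsilon$. By (1),

$$\sum_{i\in J}f_i(x)\le2\varepsilon\|x-x^*\|_1\le2n\varepsilon G(2+\|f(x)\|).$$

Thus $\|f(x)\|\le5nG\varepsilon+2nG\varepsilon\|f(x)\|$. As $2nG\varepsilon\le1/2$, we get $\|f(x)\|\le10nG\varepsilon$. Multiplying by $\|Q^{-1}\|\le G$ proves (ii). $\square$

Whether the linear complementarity problem (LCP) with a $P$-matrix can be solved in polynomial time is a long-standing question (see [14]). The obstacle for interior-point methods is that $\kappa$ may be exponentially large. Theorem 4.1 trades a large $\kappa$ for nonlinearity.

**Corollary 4.1.** *Let $M$ be an integer $P$-matrix, $q$ an integer vector, and $\kappa\in(0,1]$ rational. In time polynomial in the encoding length of $(M,q,\kappa)$, one can construct a rational $\varepsilon>0$ and a $P_*(\kappa)$-mapping*

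$$f(x)=M_1\big(Q(x-\bar x)\big)_++M_2x+c$$

*with rational data. Its NCP is solvable, and any rational $\varepsilon$-solution yields the exact solution of LCP$(M,q)$ in polynomial time.*

*Proof.* Put $g(\xi)=M\xi_+-\xi_-+q$. The LCP has a unique solution [3], and it equals $\xi^*_+$, where $\xi^*$ is the zero of $g$. Let the integer $H\ge1$ be Hadamard's bound for all minors of $[M\ q]$.

For any two points, $\Delta w=N\Delta\xi$, where $N=MT+I-T$ and $T$ is diagonal with entries in $[0,1]$. Each minor of $N$ is affine in each $T_{ii}$. Therefore all minors of $N$ are bounded by $H$ in absolute value, and all its principal minors are at least $1$.

Use the last $n-j$ equations of $\Delta w=N\Delta\xi$ to eliminate $\Delta\xi_{j+1},\dots,\Delta\xi_n$ from equation $j$. This gives

$$\Delta w_j=\sum_{k\le j}c_k\Delta\xi_k+\sum_{l>j}b_l\Delta w_l .$$

By Cramer's rule, $c_j>0$, $|c_k/c_j|\le H$ and $|b_l|\le H$. So $g$ is graded with constant $H$.

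Also $\|N\|,\|N^{-1}\|\le nH$, whence $\|\xi-\xi^*\|\le nH\|g(\xi)\|$. Theorem 4.1 thus applies with $B=n^2H^2$. Take $\delta=1/(3nH^2)$. An $\varepsilon$-solution then determines $\xi^*$ to within $1/(3H)$. The nonzero coordinates of $\xi^*$ have absolute value at least $1/H$, again by Cramer's rule. So the signs of $\xi^*$ are identified, and one linear system gives $\xi^*$ exactly. $\square$

## 5. An exponential lower bound for every $\kappa>0$

A *local query* at $x$ returns the germ of $f$ at $x$. In particular it returns the value and all derivatives. This model includes Newton and interior-point methods, with arbitrary computation between queries.

We construct a random graded mapping in which the $j$th equation can be read only after the later equations have been nearly solved. Reading it and then satisfying it require two separate solutions of the later equations, so the cost doubles $n$ times. The mapping is a smooth analogue of a Feistel network (cf. [13]). Exponential lower bounds for general Brouwer fixed points go back to [10], and nested searches occur in lower bounds for Tarski fixed points [7].

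Let $n\ge2$ and set

$$\rho=\frac1{6n^2},\qquad r=\frac\rho5,\qquad A=\frac{3n^2}{r}=90n^4 .$$

Define seminorms on $R^n$ by $|\xi|_0=0$ and

$$|\xi|_j=\max_{k\le j}A^{j-k}|\xi_k|=\max\{A|\xi|_{j-1},|\xi_j|\}.$$

Fix two $C^\infty$ functions $\varphi,\chi:R\to[0,1]$ as follows.

- The function $\varphi$ vanishes outside $(0,1)$, equals $1$ on $[\frac1{2n},1-\frac1{2n}]$, and has $|\varphi'|\le3n$.
- The function $\chi$ vanishes outside $(-2,2)$, equals $1$ on $[-1,1]$, and has $|\chi'|\le2$.

For $j=1,\dots,n$, put $\zeta_k=A^{j-1-k}\xi_k/r$ for $k<j$, and let

$$H_j(\xi)=\frac1n\sum_{a=0}^{n-1}\ \sum_{c\in\mathbb Z^{j-1}}U_{j,a,c}\prod_{k<j}\varphi\Big(\zeta_k-\frac an-c_k\Big).$$

The coefficients $U_{j,a,c}$ are independent and uniform on $[0,1]$. The *cell* of $U_{j,a,c}$ is the closed set on which $0\le\zeta_k-a/n-c_k\le1$ for all $k<j$. We use three properties.

(a) The function $H_j$ is smooth, depends only on $\xi_1,\dots,\xi_{j-1}$, and takes values in $[0,1]$. It satisfies $|\Delta H_j|\le3n^2\|\Delta\zeta\|_\infty=A|\Delta\xi|_{j-1}$.

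(b) The germ of $H_j$ at $\xi$ depends only on the coefficients whose cells contain $\xi$. Each cell has diameter at most $r$ in $|\cdot|_{j-1}$.

(c) At every $\xi$, some coefficient enters $H_j(\xi)$ with weight exactly $1/n$. Indeed, each of the at most $n-1$ coordinates $\zeta_k$ is at distance less than $1/(2n)$ from $a/n+\mathbb Z$ for at most one $a$.

Define $w=g(\xi)$ successively for $j=n,n-1,\dots,1$ by

$$w_j=\xi_j-H_j(\xi)\,\psi_j,\qquad \psi_j=\prod_{l>j}\chi\big(2^{l-j}w_l/\rho\big). \tag{6}$$

**Lemma 5.1.** *For every choice of coefficients, $g$ is a $C^\infty$ diffeomorphism of $R^n$. It satisfies the hypotheses of Theorem 4.1 with the above $A$ and with $B=A^{3n}$.*

*Proof.* Given $w$, equation (6) determines $\xi_1,\dots,\xi_n$ smoothly in this order. So $g$ is a diffeomorphism.

For two points $\xi,\xi'$, put $\alpha_j=\psi_j'\,\Delta H_j$ and $\beta_j=-H_j(\xi)\Delta\psi_j$, where $\psi_j'$ is the value of $\psi_j$ at $\xi'$. Then $\Delta w_j-\beta_j=\Delta\xi_j-\alpha_j$. By (a), $|\alpha_j|\le A|\Delta\xi|_{j-1}$. Moreover

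$$|\beta_j|\le\frac2\rho\sum_{l>j}2^{l-j}|\Delta w_l|\le\sum_{l>j}A^{l-j}|\Delta w_l| .$$

Thus $g$ is graded with constant $A$.

The same relations show that $v_j=A^j|\Delta w_j|$ satisfies $v_j\le nA^{2n}\|\Delta\xi\|+\sum_{l>j}v_l$. Hence $v_j\le2^nnA^{2n}\|\Delta\xi\|$, and $g$ is $A^{3n}$-Lipschitz. Finally, $\|\xi-g(\xi)\|_\infty\le1$ gives the growth condition. $\square$

**Lemma 5.2.** *Suppose that a randomized algorithm makes at most $T$ local queries to $g$. The probability that some queried point satisfies $\|g(\xi)\|\le2^{1-n}\rho$ is at most $3T2^{-n}$.*

*Proof.* We may fix the algorithm's random choices. For $0\le j\le n$, call a query a *$j$-visit* if $2^{l-j}|w_l|\le2\rho$ for all $l>j$. Every query is an $n$-visit, and a query as in the statement is a $0$-visit. If a query is not a $j$-visit, then $\psi_j$ vanishes near it, so the answer does not depend on $H_j$. A $(j-1)$-visit is a $j$-visit with $\psi_j=1$, and so it satisfies

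$$|\xi_j-H_j(\xi)|\le\rho . \tag{7}$$

Let $N_j$ be the largest number of $j$-visits whose pairwise distances in $|\cdot|_j$ exceed $\rho$. Then $N_n\le T$, and $N_0$ is the indicator of the event that a $0$-visit occurs.

Fix $j\ge1$. Call a $j$-visit *fresh* if its distance in $|\cdot|_{j-1}$ from every earlier $j$-visit exceeds $r$. Call it *lucky* if it is fresh and $|\xi_j-H_j(\xi)|\le3\rho$. Let $\ell_j$ be the number of lucky $j$-visits. We prove that

$$\mathbb E\,\ell_j\le\frac1n\mathbb E N_j,\qquad N_j\ge2N_{j-1}-\ell_j . \tag{8}$$

*First inequality.* Condition on all $H_l$ with $l\ne j$. This determines which points would be $j$-visits. After each $j$-visit, reveal the coefficients of $H_j$ whose cells contain it. The revealed coefficients determine all answers so far, and hence the next query.

By (b), no coefficient whose cell contains a fresh $j$-visit has been revealed before that visit. By (c), the visit is therefore lucky with conditional probability at most $6n\rho=1/n$. Fresh $j$-visits have pairwise distances in $|\cdot|_j$ greater than $Ar\ge\rho$, so there are at most $N_j$ of them. The first inequality follows.

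*Second inequality.* Take a family of $(j-1)$-visits that attains $N_{j-1}$. For a member $\xi$, let $\xi'$ be the earliest $j$-visit with $|\xi'-\xi|_{j-1}\le r$. It exists because $\xi$ itself qualifies. There are three cases.

1. *The visit $\xi'$ is not fresh.* Some earlier $j$-visit $\xi''$ has $|\xi''-\xi'|_{j-1}\le r$. The choice of $\xi'$ gives $r<|\xi''-\xi|_{j-1}\le2r$. Hence $|\xi''-\xi|_j>\rho$, and we select $\xi$ and $\xi''$.
2. *The visit $\xi'$ is fresh but not lucky.* Then $|\xi'-\xi|_j>\rho$. Otherwise (a) would give $|H_j(\xi')-H_j(\xi)|\le\rho$, and (7) would give $|\xi'_j-H_j(\xi')|\le3\rho$. We select $\xi$ and $\xi'$.
3. *The visit $\xi'$ is lucky.* We select only $\xi$.

All points associated with $\xi$ lie within $2r$ of it in $|\cdot|_{j-1}$. Points associated with different members are thus more than $\rho-4r=r$ apart in $|\cdot|_{j-1}$, and more than $\rho$ apart in $|\cdot|_j$. In particular, the third case occurs at most $\ell_j$ times. The selected points prove the second inequality.

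By (8), $2\,\mathbb EN_{j-1}\le(1+1/n)\mathbb EN_j$. Therefore $\mathbb EN_0\le(1+1/n)^n2^{-n}T\le3T2^{-n}$. $\square$

**Theorem 5.1.** *Let $n\ge2$ and $0<\kappa\le1$. There are a starting point $\bar x$, numbers $L,R,1/\varepsilon\le(2n/\kappa)^{Cn}$, and a random mapping $f:R^n\to R^n$ with the following properties.*

*(i) Every realization is $C^\infty$, $L$-Lipschitz and $P_*(\kappa)$ on $R^n$. Its NCP has a unique solution $x^*$, with $\|x^*-\bar x\|\le R$, $x^*>0$ and $\nabla f(x^*)$ nonsingular.*

*(ii) Any randomized algorithm that makes at most $T$ local queries outputs an $\varepsilon$-solution with probability at most $3(T+1)2^{-n}$.*

*Proof.* Apply Theorem 4.1 to the mapping (6), with $\delta=2^{1-n}\rho$ and $L=R=G$. Since $A=90n^4$ and $B=A^{3n}$, the stated bounds on $L$, $R$ and $1/\varepsilon$ hold. Theorem 4.1(ii), used for arbitrarily small $\delta$, shows that every solution is a zero of $f$. So (i) follows from Lemma 5.1 and Theorem 4.1(i).

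The matrix $Q$ and the point $\bar x$ are not random. A local query to $f$ can therefore be simulated by one local query to $g$. Count the output as an additional query, and combine Theorem 4.1(ii) with Lemma 5.2. $\square$

The difficulty is thus caused by neither degeneracy nor a lack of interior points. For fixed $\kappa$, these instances have $\log(LR/\varepsilon)=\Theta(n\log n)$. Consequently, for some $c>0$ depending on $\kappa$, no algorithm has query complexity

$$\mathrm{poly}(n)\cdot(LR/\varepsilon)^{c/\log\log(LR/\varepsilon)} .$$

Even at the price of a polynomial factor in the dimension, the constant exponent in Theorem 3.1 could be lowered by at most a double-logarithmic factor.

## 6. Dependence of the exponent on $\kappa$

The exponent in Corollary 3.1 grows with $\kappa$. We show that polynomial growth is unavoidable for a standard class of methods. The first step is to place an eigenvalue of a $P_*(\kappa)$-matrix close to the negative real axis. We use the recursion $t\mapsto1-t^2$, which is known from the amplification of Boolean formulas [19].

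**Lemma 6.1.** *For each $k\ge2$ there is a $P$-matrix of order $2^k$ that is $P_*(4^k-1)$ and has an eigenvalue of argument $\pi-\omega$, where $0<\omega\le C4^{-k/7}$.*

*Proof.* For a scalar $a$ and a vector $x$ of length $2^k$, we define a vector $s_k(a,x)$ of the same length and a scalar $o_k(a,x)$. Both are linear in $(a,x)$ with real coefficients. Let $s_0=a$ and $o_0=x$. For $x=(x',x'')$, split into halves, let

$$a'=o_{k-1}(a,x'),\qquad s_k=\big(s_{k-1}(a,x'),\,s_{k-1}(a',x'')\big),\qquad o_k=a-o_{k-1}(a',x'').$$

The $i$th entry of $s=s_k$ depends only on $a,x_1,\dots,x_{i-1}$. The coefficient of $a$ in $o_k$ is $0$ or $1$. So the equation $a+o_k(a,x)=0$ defines a linear form $a(x)$. Put $Mx=x-s_k(a(x),x)$.

Suppose that $a$ and $x$ are real and that $x_i=t_is_i+v_i$ with $t_i\in[0,1]$. Then

$$|o_k-ha|\le\|v\|_1\ \text{ for some }h\in[0,1],\qquad \|s\|_\infty\le|a|+\|v\|_1 . \tag{9}$$

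This follows by induction. If the two halves have multipliers $h',h''$ and errors $\epsilon',\epsilon''$, then $a'=h'a+\epsilon'$ and $o_k=(1-h'h'')a-h''\epsilon'-\epsilon''$.

Now let $a=a(x)$ and $u=Mx=x-s$. Choose $t_is_i$ to be the point nearest to $x_i$ on the segment between $0$ and $s_i$. Then

$$v_i^2\le(x_iu_i)_+,\qquad (x_iu_i)_-\le s_i^2/4 .$$

Since $o_k=-a$, (9) gives $|a|\le\|v\|_1$ and $\|s\|_\infty\le2\|v\|_1$. Hence

$$\sum_i(x_iu_i)_-\le2^k\|v\|_1^2\le4^k\sum_i(x_iu_i)_+ ,$$

so $M$ is $P_*(4^k-1)$. If all $x_iu_i\le0$, then $v=0$, $s=0$ and $x=0$. Thus $M$ is a $P$-matrix.

For a complex number $t\ne0$, set $a=1$ and solve $x=t\,s_k(1,x)$ entry by entry. Then $x_1=t$, and induction gives $o_k=\phi^{k}(t)$, the $k$th iterate of $\phi(t)=1-t^2$. If $\phi^k(t)=-1$, then $a(x)=1$ and $Mx=(1-1/t)x$.

Take $t_2=\mathrm i(\sqrt2-1)^{1/2}$ and $t_{k+1}=\sqrt{1-t_k}$, with the principal square root. Then $\phi^k(t_k)=-1$, and no $t_k$ is real. The map $t\mapsto\sqrt{1-t}$ sends the simply connected domain $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$ into itself. It fixes $t^*=(\sqrt5-1)/2$, where its derivative has modulus $1/(2t^*)<4^{-1/7}$.

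By the Schwarz lemma $t_k\to t^*$, and hence $|t_k-t^*|\le C4^{-k/7}$. Since $1-1/t^*<0$, either $1-1/t_k$ or its conjugate is the required eigenvalue. $\square$

The second step is a Markov-type inequality at a corner, proved by the classical potential-theoretic argument. The role of the angular eigenvalue gap for general linear systems is studied in [2].

**Theorem 6.1.** *For every sufficiently large $\kappa$ there is $c_\kappa>0$ with the following property. For each $N\ge1$ there are a $P_*(\kappa)$-matrix $M$ with $\|M\|\le1$ and a unit vector $d$ such that, for all sufficiently large $\theta$, the NCP with*

$$\bar x=\theta e,\qquad f(x)=M(x-\bar x+d)$$

*has the solution $\bar x-d$, and every $x\ge0$ in $\bar x+\mathrm{span}\{f(\bar x),Mf(\bar x),\dots,M^{N-1}f(\bar x)\}$ satisfies*

$$\|\min\{x,f(x)\}\|\ge c_\kappa(N+1)^{-C\kappa^{-1/7}} .$$

*Proof.* Use Lemma 6.1 with the largest $k$ such that $4^k\le1+\kappa$. We obtain a matrix $M_0$ and a complex unit eigenvector $v$, with $\omega\le C\kappa^{-1/7}\le\pi/2$. Let

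$$\Sigma=\{z:\ |z|\le1,\ |\arg z|\le\pi-\omega\}.$$

For each nonzero $z\in\Sigma$ with $\mathrm{Im}\,z\ge0$, a nonnegative combination $M_z$ of $M_0$ and $I$ satisfies $M_zv=zv$. Each $M_z$ is a $P$-matrix and is $P_*(\kappa)$. Its norm is at most a constant $C_\kappa$ depending only on $\kappa$.

Let $p$ be a real polynomial with $\deg p\le N$ and $p(0)=1$. Put $P(z)=zp(z)$ and $b=\max_\Sigma|P|$. The set $\Sigma$ contains the disc $|2z-1|\le1$. The maximum principle for $P(z)/(2z-1)^{N+1}$ outside this disc gives $|P|\le3^{N+1}b$ on the unit disc.

Let $\alpha=\pi/(3\omega)$. On the sector $|z|\le1$, $|\arg(-z)|\le\omega$, the harmonic function $2\,\mathrm{Re}\,(-z)^\alpha$ is nonnegative, and it is at least $1$ on the circular arc. So throughout this sector,

$$\ln|P(z)|\le\ln b+2(N+1)(\ln3)\,\mathrm{Re}\,(-z)^\alpha .$$

It follows that $|P|\le9b$ on the whole circle of radius $r=(N+1)^{-1/\alpha}$. Since $P'(0)=1$, Cauchy's estimate gives $b\ge r/9$.

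By compactness and conjugate symmetry, there is a finite set $Z$ of nonzero points in the upper half of $\Sigma$ such that $\max_Z|P|\ge b/2$ for all such $p$. The minimax theorem then gives a probability vector $\nu$ on $Z$ with

$$\sum_{z\in Z}\nu_z|zp(z)|^2\ge(r/18)^2\quad\text{for all such }p .$$

Put

$$\hat M=\bigoplus_{z\in Z}(M_z\oplus M_z),\qquad M=\hat M/C_\kappa,\qquad d=\bigoplus_{z\in Z}\sqrt{\nu_z}\,(\mathrm{Re}\,v,\mathrm{Im}\,v).$$

Then $M$ is nonsingular and $P_*(\kappa)$, and $\|d\|=1$. Let $x^*=\bar x-d$. Each $x$ in the statement has $x-x^*=p(\hat M)d$ for some $p$ as above. Hence $\|f(x)\|\ge r/(18C_\kappa)$.

It remains to compare $\|f(x)\|$ with $\varepsilon=\|\min\{x,f(x)\}\|$. We may assume $\varepsilon\le1$. Let $J=\{i:f_i(x)>x_i\}$. The part of $f(x)$ outside $J$ has norm at most $\varepsilon$. For $i\in J$ we have $f_i(x)>0$ and $x_i^*-x_i\ge\theta-2$. By (1),

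$$(\theta-2)\|f_J(x)\|\le(1+\kappa)\|x-x^*\|\le(1+\kappa)\|M^{-1}\|\,\|f(x)\| .$$

For large $\theta$ this gives $\|f_J(x)\|\le\|f(x)\|/2$. Therefore $\|f(x)\|\le2\varepsilon$, and the theorem follows. $\square$

For fixed $N$ and large $\theta$, no projection is active during the first $N$ evaluations of Algorithm 2.1, and its iterates lie in the affine space of Theorem 6.1. The same is true of the usual projection, extragradient and Halpern schemes. For large $\kappa$, the best dimension-free exponent of $1/\varepsilon$ among such methods thus lies between $\kappa^{1/7}/C$ and $1.65\sqrt{1+\kappa}$.

## 7. Final remarks

For each fixed $\kappa>0$, solvable Lipschitz $P_*(\kappa)$ problems share one basic property of monotone problems and lack another. They can be solved with polynomially many evaluations in $LR/\varepsilon$, independently of the dimension. They cannot be solved with polynomially many queries in the dimension and the number of digits. Some structural condition beyond smoothness and Lipschitz continuity, such as those in [11, 16], is therefore necessary for interior-point bounds of the usual form.

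We have not determined the exact exponent. A gap remains between $\kappa^{1/7}$ and $\kappa^{1/2}$, and Theorem 6.1 does not apply to methods that leave the Krylov subspace, for example by rescaling individual coordinates. A double-logarithmic gap in the exponent also remains between Theorems 3.1 and 5.1. All bounds assume exact evaluations, and we make no claim about the practical speed of Algorithm 2.1.
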